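# Square relaxations of horizontal linear complementarity problems: Minty's extension theorem fails under every positive handicap bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—** A column monotone horizontal linear complementarity problem with n complementary pairs and more than n equations can be relaxed to a square monotone one by taking n linear combinations of the equations. We ask whether this survives when monotonicity is weakened to the P\*(κ) property. It fails for every κ > 0: there is an open set of P\*(κ) systems with seven pairs and eight equations for which every square relaxation has a singular Newton system at some positive point. With no bound on the handicap, maximal subspaces without sign-reversing vectors can have dimension at most six for arbitrarily large n. On the positive side, such a subspace always lies in the graph of a P-matrix if its dimension is at most two, and a maximal one of handicap κ has dimension Ω((n/((1+κ) log n))^{1/3}). For n ≥ 10, we also determine the numbers of vectors for which the obvious necessary condition for interpolation by a P-matrix is sufficient.

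***Index Terms*—** horizontal linear complementarity problem, Newton system, handicap, maximal monotone extension, P-matrix.

## I. INTRODUCTION

Given $M,N\in R^{m\times n}$ and $q\in R^m$, the horizontal linear complementarity problem (LCP) asks for $x,s\in R^n$ with

$$Mx+Ns=q,\qquad xs=0,\qquad x,s\ge 0. \tag{1}$$

Zhang and Xu [1] analyze a full-step interior-point method (IPM) for (1), along the square-root direction of Darvay [2], under the column monotonicity condition

$$Mu+Nw=0\ \Rightarrow\ u^Tw\ge 0. \tag{2}$$

They allow any m, and take the equality $\operatorname{rank}[M,N]=n$ from [3]. When $m>n$, however, (2) gives only $\operatorname{rank}[M,N]\ge n$, and the surplus equations matter. The system

$$x_1=x_2,\qquad s_1=1+x_1,\qquad s_2=1-x_1$$

satisfies (2), and has an interior point and a strictly complementary solution. Yet it has no μ-center for any μ > 0.

For monotone data there is a remedy. By the linear case of Minty's theorem [4], [5], some n linear combinations of the equations form a square monotone system. Its Newton system is nonsingular at every positive point.

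The theory of IPMs extends from square monotone systems to square P\*(κ) systems for every κ ≥ 0 [6]. The equivalence of the various formulations carries over as well [7], [8], and recent work improves the dependence on κ [9], [10]. These works concern square systems. The rectangular data of [1] therefore raise the following question.

*Can the surplus equations of a P\*(κ) system be removed in the same way, at least when κ is small?*

We show that they cannot, even if the square system is only required to have a nonsingular Newton system at every positive point. Call a subspace of $R^n\times R^n$ a *P-subspace* if each of its nonzero vectors $(x,s)$ has some $x_is_i>0$. Our results are as follows.

1. For every κ > 0, there is an open set of P\*(κ) pairs with $n=7$ and $m=8$ that have no such square relaxation (Theorem 8).
2. For every even $n\ge8$, there is a three-dimensional P-subspace that lies in no column sufficient subspace of dimension seven (Theorem 11). In contrast, all maximal monotone subspaces have dimension n.
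3. Every P-subspace of dimension at most two lies in the graph of a P-matrix (Theorem 4). A maximal P-subspace of dimension k and handicap κ satisfies $n\le 1+(2+4\kappa)k^3\ln(4n+1)$ (Theorem 5).

The closest earlier work known to us is in two other areas. Johnson and Smith [11] study when a matrix of a given class maps one given vector to another. We recall that the question for several vectors and P-matrices is raised in [12], and we know of no earlier solution. Theorem 12 treats it.

The other area is oriented matroids. For subspaces $Z,T\subseteq R^n$, column sufficiency of $Z\times T^\perp$ describes a strong map. Strong maps need not factor [13], even between realizable oriented matroids [14]. The latter result can be translated into a subspace of finite handicap with no square extension of finite handicap. It gives no control of the handicap, and does not address P-subspaces or nonsingularity of the Newton system. Section IV uses two classical configurations from this area [15]: three almost concurrent lines and a complete quadrilateral.

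Section II recalls the basic notions, and Section III contains the positive results. The nearly monotone example is in Section IV and the three-dimensional examples are in Section V. Section VI treats interpolation, and Section VII concludes.

Products and inequalities of vectors are componentwise. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the usual norms, and $D=\operatorname{diag}(d)$.

## II. PRELIMINARY

### A. The kernel and its handicap

The *kernel* of the pair $(M,N)$ is $W=\{(x,s):Mx+Ns=0\}$. Every subspace of $R^n\times R^n$ is the kernel of some pair. Put

$$g_\kappa(x,s)=x^Ts+4\kappa\sum_i\max\{x_is_i,0\}.$$

The subspace W, or the pair, is *P\*(κ)* if $g_\kappa\ge0$ on W. The least such κ ≥ 0 is its *handicap*, and (2) is the case κ = 0. By compactness, every P-subspace has finite handicap.

We call W *column sufficient* if $xs\le0$ implies $xs=0$ on W. A nonzero vector $(x,s)$ is *singular* if $x=-Ds$ for some $d>0$, and W is *regular* if it has no singular vector. Thus

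$$\text{finite handicap}\ \Rightarrow\ \text{column sufficient}\ \Rightarrow\ \text{regular}.$$

The map $(x,s)\mapsto x+s$ is injective on a regular subspace, so such a subspace has dimension at most n. The n-dimensional P-subspaces are exactly the graphs of P-matrices, the matrices whose principal minors are all positive [16].

### B. Square relaxations

A *square relaxation* of (1) replaces $(M,N,q)$ by $(KM,KN,Kq)$ for some $K\in R^{n\times m}$. Its kernel contains W and has dimension at least n. Every n-dimensional subspace containing W arises in this way.

At a point $(x,s)>0$, the modified-Newton system of [1] for the relaxation is

$$KM\Delta x+KN\Delta s=0,\qquad s\Delta x+x\Delta s=2\left(\sqrt{\mu xs}-xs\right). \tag{3}$$

The classical Newton system has the same matrix.

**Lemma 1:** The system (3) is nonsingular at every $(x,s)>0$ if and only if the kernel of $(KM,KN)$ is regular.

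*Proof:* The nonzero solutions of the homogeneous system are the nonzero kernel vectors with $\Delta x=-(x/s)\Delta s$. The ratio $x/s$ ranges over all positive vectors. ∎

The next lemma is known [4], [5]. Its proof uses the inequality of [1, Lemma 1].

**Lemma 2:** Every monotone subspace lies in a monotone subspace of dimension n.

*Proof:* Monotonicity means $\|x-s\|\le\|x+s\|$. Hence $x-s=C(x+s)$ on W, where C is a linear contraction defined on a subspace of $R^n$. Extend C by zero on the orthogonal complement. The same equation then defines the required subspace. ∎

## III. WHEN EQUATIONS CAN BE REMOVED

### A. Lifting from a subset of the pairs

For $I\subseteq\{1,\dots,n\}$ and $z=(x,s)$, write $z_I=(x_I,s_I)$ and $W_I=\{z_I:z\in W\}$.

**Lemma 3:** Suppose that every nonzero vector of W has a positive product $x_is_i$ with $i\in I$, and that $W_I$ lies in a P-subspace V. Then W lies in a P-subspace of dimension $\dim V+n-|I|$.

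*Proof:* Let J be the complement of I. The map $z\mapsto z_I$ is injective on W, so there is a linear map L with $s_J-x_J=Lz_I$ on W. The subspace

$$\{z:\ z_I\in V,\ s_J-x_J=Lz_I\}$$

contains W and has the stated dimension. A vector in it with $z_I\ne0$ has a positive product in I. A nonzero vector in it with $z_I=0$ has $s_J=x_J\ne0$. ∎

### B. Kernels of dimension two

**Theorem 4:** Every P-subspace W of dimension at most two lies in the graph of a P-matrix.

*Proof:* If $\dim W=0$, take the identity matrix. If $\dim W=1$, apply Lemma 3 with a single index.

Let W have a basis $z^1,z^2$, and consider the vectors $z^1\cos\theta+z^2\sin\theta$. Modulo π, the set where $x_is_i>0$ is empty or an open arc of length at most π. These arcs cover the circle $R/\pi\mathbb Z$. By Lemma 3, we may assume that they form a minimal cover. Then $n\ge2$ and no arc contains another.

Number the arcs $(\alpha_i,\beta_i)$ so that

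$$\alpha_1<\dots<\alpha_n<\alpha_{n+1}:=\alpha_1+\pi.$$

An arc that covers the point $\beta_i$ must start after $\alpha_i$, since otherwise it would contain arc i. Therefore $\alpha_i<\alpha_{i+1}<\beta_i\le\alpha_i+\pi$.

Exchanging $x_i$ and $s_i$ preserves P-subspaces, and so does multiplying them by nonzero numbers of the same sign. We may thus assume

$$x_i=\sin(\theta-\alpha_i),\qquad s_i=\sin(\beta_i-\theta).$$

Put $x_{n+1}=-x_1$. Comparing both sides at $\theta=\alpha_i$ and $\theta=\alpha_{i+1}$ shows that

$$s_i=b_ix_i-a_ix_{i+1},\qquad i=1,\dots,n, \tag{4}$$

where

$$b_i=\frac{\sin(\beta_i-\alpha_{i+1})}{\sin(\alpha_{i+1}-\alpha_i)}>0,\qquad a_i=\frac{\sin(\beta_i-\alpha_i)}{\sin(\alpha_{i+1}-\alpha_i)}\ge0.$$

The equations (4) define an n-dimensional subspace containing W. Take a vector in it with $xs\le0$. If $x_i\neq0$, then $0<b_ix_i^2\le a_ix_ix_{i+1}$, so $x_{i+1}$ is nonzero and has the sign of $x_i$. Going round the cycle contradicts $x_{n+1}=-x_1$. Hence $x=s=0$, and (4) defines a P-subspace. ∎

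### C. Kernels of bounded handicap

The next proof is a standard sampling argument, in the style of the coresets for $\ell_1$ regression in [17].

**Theorem 5:** Let W be a P-subspace of dimension $k\ge1$ and handicap κ, and put

$$\rho=1+(2+4\kappa)k^3\ln(4n+1).$$

Then W lies in a P-subspace of dimension at least $k+n-\rho$. In particular, if W is a maximal P-subspace, then $n\le\rho$.

*Proof:* The vectors $xs$ with $(x,s)\in W$ span a space Y of dimension $p\le k^2$. Take an Auerbach basis $b^1,\dots,b^p$ of $(Y,\|\cdot\|_1)$, that is, a basis of unit vectors whose coordinate functionals have norm one. With $\omega_i=\sum_j|b^j_i|$, we have

$$\sum_i\omega_i=p,\qquad |y_i|\le\omega_i\|y\|_1\quad(y\in Y).$$

Let $(x,s)\in W$ be nonzero and $y=xs$, so $y\neq0$. The positive entries of y sum to at least $\|y\|_1/(2+4\kappa)$. Hence

$$\sum_{i:\,y_i>0}\omega_i\ge\frac1{2+4\kappa}.$$

The set $\{i:y_i>0\}$ is determined by the signs of 2n linear forms on $R^k$. There are at most $\sum_{j\le k}2^j\binom{2n}{j}\le(4n+1)^k$ such sets.

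Draw $\lfloor\rho\rfloor$ independent indices with probabilities $\omega_i/p$. The probability that some set is missed is at most

$$(4n+1)^k\exp\left(-\frac{\lfloor\rho\rfloor}{(2+4\kappa)k^2}\right)<1.$$

So some I with $|I|\le\rho$ meets all these sets. Apply Lemma 3 with $V=W_I$. ∎

## IV. A NEARLY MONOTONE PAIR WITH NO REGULAR RELAXATION

### A. The construction

For small parameters t and η, let

$$Q=\begin{pmatrix}1&0\\1&-\eta\\0&1\\ \eta&1\\1&1\\1&t-1\\1&1-\eta\end{pmatrix},\qquad 
P=\begin{pmatrix}1&0&1\\1&0&-1\\0&1&1\\0&1&-1\\1&1-\eta&0\\1&-1-\eta&0\\1&1+t&1\end{pmatrix},$$

and define

$$W(t,\eta)=\{(x,s):\ x\in\operatorname{range}Q,\ P^Ts=0\}. \tag{5}$$

This subspace has dimension $2+4=6$, so it is the kernel of a pair with $n=7$ and $m=8$. At $t=\eta=0$, the matrix Q consists of the first two columns of P, and $x^Ts=0$ on (5).

### B. The handicap

**Lemma 6:** The handicap of $W(t,\eta)$ is $O(\delta)$ as $\delta=|t|+|\eta|\to0$.

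*Proof:* Let $x=Qa$ with $\|a\|=1$. Up to errors $O(\delta)$, the entries of x are

$$a_1,\qquad a_2,\qquad a_1+a_2,\qquad a_1-a_2$$

on the index sets $\{1,2\}$, $\{3,4\}$, $\{5,7\}$, $\{6\}$, respectively. At most one of these four numbers has modulus below 1/4. So for small δ, one of the four index sets, say J, satisfies $|x_i|\ge1/5$ for all $i\notin J$.

The vector $y=P(a_1,a_2,0)^T$ satisfies $\|y-x\|_\infty=O(\delta)$. At δ = 0, the rows of P indexed by any one of the four sets are linearly independent. We can therefore add to y a vector of $\operatorname{range}P$ of size $O(\delta)$ so that $y_J=x_J$.

Then $y_i=\lambda_ix_i$ for all i, with $\lambda_i=1+O(\delta)$ uniformly in a. If $P^Ts=0$, then $\sum_i\lambda_ix_is_i=y^Ts=0$, and hence

$$\sum_{x_is_i<0}|x_is_i|\le\frac{\max_i\lambda_i}{\min_i\lambda_i}\sum_{x_is_i>0}x_is_i .$$

This proves the bound. ∎

### C. The Newton determinant

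Let the columns of $S\in R^{7\times4}$ be a basis of $\ker P^T$. For $(a,b)\notin W(t,\eta)$, put

$$F(d)=\det[\,Q,\ DS,\ a+Db\,].$$

If $F(d)=0$ for some $d>0$, then $W(t,\eta)+R(a,b)$ contains a singular vector.

We use two elementary facts.

(a) Suppose that $p+1$ linear forms on $R^p$ have rank p and satisfy a linear relation with all coefficients positive. Then at each nonzero vector one of the forms is positive and another is negative. The hypothesis persists under small perturbations of the forms.

(b) Let $X\in R^{n\times p}$, let $U\in R^{n\times(n-p)}$ have full rank, and let the columns of V be a basis of $\ker U^T$. Then

$$\det[X,DU]=\gamma\sum_{|B|=p}\det V_B\,\det X_B\prod_{i\notin B}d_i, \tag{6}$$

where $\gamma\ne0$ depends only on U and V, and the subscript B selects rows. Indeed, $\det[X,U]=\gamma\det(V^TX)$ for all X, because both determinants are nonzero alternating p-forms on $R^n/\operatorname{range}U$. Replace X by $D^{-1}X$ and apply the Cauchy–Binet formula.

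**Lemma 7:** Let $0<t<1$, and let η > 0 be sufficiently small, depending on t. Then, for every $(a,b)\notin W(t,\eta)$, the polynomial F takes both signs on $d>0$.

*Proof:* The polynomial F is affine in each $d_i$. Put $d_i=\Lambda$ on a given index set and $d_i=1/\Lambda$ elsewhere. As $\Lambda\to\infty$, the monomial of that set dominates all the others. It thus suffices to find two coefficients of opposite signs. Write

$$F=\det[Q,DS,a]+\det[Q,DS,Db].$$

The two terms are homogeneous of degrees 4 and 5, so they have no monomial in common.

*Case 1: $a\notin\operatorname{range}Q$.* Subtracting a vector of $\operatorname{range}Q$ from a does not change F. So assume $a_1=a_3=0$ and $a\neq0$. Let $[ijk]$ and $\langle ijk\rangle$ denote the minors on rows $i,j,k$ of P and of $[Q,a]$, respectively. By (6), the coefficients of the first term are the products $[ijk]\langle ijk\rangle$, up to a common nonzero factor. Six triples suffice:

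| $ijk$ | $[ijk]$ | $\langle ijk\rangle$ at η = 0 |
|---|---|---|
| 235 | $\eta$ | $a_5-a_2$ |
| 145 | $-\eta$ | $a_5-a_4$ |
| 136 | $\eta$ | $a_6$ |
| 246 | $-\eta$ | $a_6-a_2+(1-t)a_4$ |
| 247 | $3+t$ | $a_7-a_2-a_4$ |
| 137 | $-1-t$ | $a_7$ |

At η = 0, the six forms in $(a_2,a_4,a_5,a_6,a_7)$ have rank five and satisfy

$$(2-t)\big(\langle235\rangle-\langle145\rangle\big)+2\big(\langle136\rangle-\langle246\rangle\big)+t\big(\langle247\rangle-\langle137\rangle\big)=0 .$$

In this relation, the coefficient of each $\langle ijk\rangle$ has the sign that $[ijk]$ has for η > 0. Apply (a) to the forms multiplied by these signs. For all small η > 0 and all $a\ne0$, the products $[ijk]\langle ijk\rangle$ take both signs.

*Case 2: $b\notin\operatorname{range}S$.* Then $c=P^Tb\neq0$. The columns of $PE$ are a basis of $\ker[S,b]^T$, where the columns of $E\in R^{3\times2}$ are a basis of $c^\perp$.

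Let $[ijc]$ be the determinant with rows $P_i,P_j,c^T$, and let $\langle ij\rangle$ be the minor of Q on rows $i,j$. The minors of $PE$ are the numbers $[ijc]$, up to a common nonzero factor. By (6), the coefficients of the second term are proportional to $\langle ij\rangle[ijc]$. Four pairs suffice:

| $ij$ | $\langle ij\rangle$ | $[ijc]$ at η = 0 |
|---|---|---|
| 13 | $1$ | $c_3-c_1-c_2$ |
| 12 | $-\eta$ | $2c_2$ |
| 34 | $-\eta$ | $-2c_1$ |
| 57 | $-\eta$ | $c_1-c_2+tc_3$ |

At η = 0, these four forms have rank three and satisfy

$$2t\,[13c]-(1-t)[12c]-(1+t)[34c]-2\,[57c]=0 .$$

The coefficients have the signs of the corresponding $\langle ij\rangle$. By (a), for all small η > 0 and all $c\ne0$, the products $\langle ij\rangle[ijc]$ take both signs.

At least one of the two cases occurs, which completes the proof. ∎

### D. The main result

**Theorem 8:** For every κ > 0, there is a nonempty open set of pairs $M,N\in R^{8\times7}$ with the following properties.

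1. The kernel W is a six-dimensional P-subspace of handicap at most κ.
2. No subspace that properly contains W is regular.
3. For every $K\in R^{7\times8}$, the system (3) is singular at some $(x,s)>0$.

Moreover, whenever 7 divides n, there is a P-subspace of $R^n\times R^n$ of dimension $6n/7$ and handicap at most κ that has property 2.

*Proof:* Choose t, and then η, so small that Lemma 7 applies and $W^0=W(t,\eta)$ is P\*(κ) by Lemma 6.

Let W be a six-dimensional subspace near $W^0$, with a basis $(x^j,s^j)$ near the basis of $W^0$ used in F. Every seven-dimensional subspace containing W has the form $W+R(a,b)$, with $(a,b)$ a unit vector orthogonal to $W^0$. Consider the determinant with columns $x^j+Ds^j$ and $a+Db$.

For $W=W^0$, this determinant takes both signs on $d>0$. That property is open in the basis and in $(a,b)$, and the unit sphere is compact. So it holds for all such $(a,b)$ and all W in a neighborhood $\mathcal U$ of $W^0$. The determinant then vanishes at some $d>0$, and property 2 holds throughout $\mathcal U$.

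For γ > 0, map $(x,s)\in W^0$ to

$$s'=s+\gamma x,\qquad x'=x+\gamma s'.$$

This map is invertible, and $x's'=xs+\gamma x^2+\gamma (s')^2$. Therefore

$$g_\kappa(x',s')\ge g_\kappa(x,s)+\gamma\left(\|x\|^2+\|s'\|^2\right)>0$$

for $(x,s)\ne0$. For small γ, the image of $W^0$ lies in $\mathcal U$.

Strict positivity of $g_\kappa$ on the nonzero vectors of a subspace is an open condition, and it implies property 1. Thus properties 1 and 2 hold on a nonempty open set of six-dimensional subspaces, and hence of pairs of rank eight. Property 3 follows from Lemma 1.

For the last statement, take the direct sum of $n/7$ copies of one such W. It is a P-subspace of handicap at most κ. Let $w=(w^1,w^2,\dots)$ lie outside it. If $w^j\notin W$, then $W+Rw^j$ contains a singular vector. This vector is not in W, so after scaling it lies in $w^j+W$. If $w^j\in W$, choose $0\in w^j+W$. Together, the chosen vectors form a singular vector in the span of w and the direct sum. ∎

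## V. MAXIMAL P-SUBSPACES OF BOUNDED DIMENSION

### A. The construction

Let $r\ge2$ and $n=2r+4$, and put $p_1=1$, $p_2=p_3=r$. We name the 2n coordinates

$$L_{aj},\ R_{aj},\qquad a=1,2,3,\quad 0\le j\le p_a,$$

and group them into the n pairs

$$(x,s)=(R_{a,j-1},\,L_{aj})\quad(1\le j\le p_a),\qquad (x,s)=(-R_{a,p_a},\,L_{a0}). \tag{7}$$

For $0\le\eta<1/2$, let $W_\eta$ consist of the vectors

$$L_{aj}=\xi_a-(3j+\eta)h,\qquad R_{aj}=(3j+1-\eta)h-\xi_a,$$

where $\xi_1,\xi_2,\xi_3,h$ are real numbers with

$$\xi_1+\xi_2+\xi_3=3(r+1)h. \tag{8}$$

This subspace has dimension three, and it depends continuously on η.

**Lemma 9:** For $0<\eta<1/2$, $W_\eta$ is a P-subspace.

*Proof:* Take a nonzero vector. If $h=0$, then some $\xi_a\ne0$, and the last pair of group a in (7) has product $\xi_a^2>0$.

Otherwise, scale so that $h=1$. The products of group a are all nonpositive exactly when

$$\xi_a\in\bigcup_{j=0}^{p_a}\,[\,3j+\eta,\ 3j+1-\eta\,].$$

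If this held for all three groups, the sum $\xi_1+\xi_2+\xi_3$ would lie in $[3\sigma+3\eta,\ 3\sigma+3-3\eta]$ for some integer σ. This contradicts (8). ∎

### B. Rigidity

Let $\mathcal N$ be the open cone of vectors with $x_is_i<0$ for all i. Every vector of $\mathcal N$ is singular.

**Lemma 10:** If a subspace V contains $W_0$ and misses $\mathcal N$, then $\dim V\le6$.

*Proof:* We claim that on V, for all indices in their ranges,

$$L_{1i}+L_{2j}+L_{3l}=0\qquad\text{if } i+j+l=r+1, \tag{9}$$

$$R_{1i}+R_{2j}+R_{3l}=0\qquad\text{if } i+j+l=r. \tag{10}$$

For (9), let $u\in W_0$ be given by $h=1$ and $\xi=(3i,3j,3l)$. Exactly three coordinates of u vanish, namely $L_{1i}$, $L_{2j}$ and $L_{3l}$. They belong to three different pairs, and their partners in (7) are negative. All other pairs have negative products. Hence every vector near u whose three named coordinates are positive lies in $\mathcal N$.

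Suppose that $w\in V$ violates (9). Replacing w by $-w$ if necessary, assume that the sum is positive. Adding vectors of $W_0$ with $h=0$ changes the three coordinates by an arbitrary triple of sum zero. So we may assume that all three are positive. Then $u+\varepsilon w\in V\cap\mathcal N$ for small ε > 0, a contradiction.

For (10), use $\xi=(3i+1,3j+1,3l+1)$. Now exactly $R_{1i}$, $R_{2j}$ and $R_{3l}$ vanish. By (7), the product of each of their pairs becomes negative when that coordinate becomes positive. The same argument applies.

Given $L_{10}$ and $L_{11}$, the equations (9) determine the sum of each two consecutive terms of

$$L_{20},\ L_{3r},\ L_{21},\ L_{3,r-1},\ \dots,\ L_{2r},\ L_{30}.$$

Thus three values determine all the L-coordinates. Likewise, given $R_{10}$ and $R_{11}$, the equations (10) link the consecutive terms of

$$R_{3r},\ R_{20},\ R_{3,r-1},\ R_{21},\ \dots,\ R_{30},\ R_{2r}.$$

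Three values determine all the R-coordinates, so $\dim V\le6$. ∎

**Theorem 11:** For every even $n\ge8$, there is a three-dimensional P-subspace $W\subset R^n\times R^n$ such that every subspace of dimension at least seven containing W has a vector with $x_is_i<0$ for all i. In particular, there is a maximal P-subspace of dimension at most six.

*Proof:* We show that $W=W_\eta$ works for small η > 0. Otherwise, there are $\eta_\nu\to0$ and seven-dimensional subspaces $V_\nu\supset W_{\eta_\nu}$ that miss $\mathcal N$. By compactness of the Grassmannian, a subsequence converges to a seven-dimensional subspace $V\supset W_0$. Since $\mathcal N$ is open, V misses $\mathcal N$, contrary to Lemma 10.

For the last statement, take a P-subspace of largest dimension containing W. ∎

By Theorem 4, the number three cannot be lowered. By Theorem 5, these maximal subspaces have handicap $\Omega(n/\log n)$. Bounded dimension and bounded handicap therefore cannot be combined as n grows.

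## VI. INTERPOLATION BY P-MATRICES

Let $X,Y\in R^{n\times k}$, with X of rank k. If $AX=Y$ for a P-matrix A, then

$$(Xc)(Yc)\ \text{ has a positive entry for every } c\neq0. \tag{11}$$

**Theorem 12:** Let $n\ge10$ and $1\le k\le n$. Condition (11) guarantees a P-matrix A with $AX=Y$, for all such X and Y, if and only if $k\le2$ or $k=n$.

*Proof:* Condition (11) says that the vectors $(Xc,Yc)$ form a k-dimensional P-subspace. The case $k=n$ is the characterization of P-matrices in Section II, and $k\le2$ is Theorem 4.

For $3\le k\le5$, let W be the subspace of Theorem 11 on eight pairs. For $6\le k\le n-1$, let W be a kernel from Theorem 8 on seven pairs. Append $k-\dim W$ pairs constrained only by $x_i=s_i$, and fill up to n pairs with $x_i=s_i=0$. The result is a k-dimensional P-subspace.

If it lay in the graph of a P-matrix, the principal submatrix on the original pairs would be a P-matrix whose graph contains W. This contradicts Theorem 11 or Theorem 8. ∎

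## VII. CONCLUSION

Under column monotonicity, the surplus equations allowed in [1] can always be combined into a square system on which the modified-Newton direction is defined at every positive point. This fails under every positive bound on the handicap, already with one surplus equation, and the failure is stable under perturbation of the data. Without a bound on the handicap, maximal P-subspaces can have bounded dimension.

These results concern relaxations in the original variables. They do not exclude reformulations with additional variables, or algorithms that treat the rectangular system directly.

Two quantitative questions remain. By Theorems 4 and 8, the least n for which some P-subspace lies in the graph of no P-matrix is between 4 and 7. For fixed κ > 0, the least dimension of a maximal P-subspace of handicap at most κ is $\Omega((n/\log n)^{1/3})$, and it is at most $6n/7$ when 7 divides n. We do not know its order of growth.

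## REFERENCES

[1] L. Zhang and Y. Xu, "A modified-Newton step primal-dual interior point algorithm for linear complementarity problems," *Journal of Software*, vol. 6, no. 10, pp. 2023–2028, 2011.

[2] Z. Darvay, "A weighted-path-following method for linear optimization," *Studia Universitatis Babeş-Bolyai, Series Informatica*, vol. 47, no. 1, pp. 3–12, 2002.

[3] J. F. Bonnans and C. C. Gonzaga, "Convergence of interior point algorithms for the monotone linear complementarity problem," *Mathematics of Operations Research*, vol. 21, pp. 1–25, 1996.

[4] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Mathematical Journal*, vol. 29, pp. 341–346, 1962.

[5] X. Wang and L. Yao, "Maximally monotone linear subspace extensions of monotone subspaces: explicit constructions and characterizations," arXiv:1103.1409, 2011.

[6] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science, vol. 538. Springer, 1991.

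[7] O. Güler, "Generalized linear complementarity problems," *Mathematics of Operations Research*, vol. 20, pp. 441–448, 1995.

[8] M. Anitescu, G. Lesaja, and F. A. Potra, "Equivalence between different formulations of the linear complementarity problem," *Optimization Methods and Software*, vol. 7, pp. 265–290, 1997.

[9] M. E.-Nagy and L. A. Végh, "Handicap reduction for linear complementarity problems," arXiv:2605.10701, 2026.

[10] H. Ma, L. A. Végh, and A. Vladu, "Newton steps are faster for linear complementarity problems," arXiv:2611.07815, 2026.

[11] C. R. Johnson and R. L. Smith, "Linear interpolation problems for matrix classes and a transformational characterization of M-matrices," *Linear Algebra and its Applications*, vol. 330, pp. 43–48, 2001.

[12] C. R. Johnson, R. L. Smith, and M. J. Tsatsomeros, *Matrix Positivity*. Cambridge University Press, 2020.

[13] J. Richter-Gebert, "Oriented matroids with few mutations," *Discrete & Computational Geometry*, vol. 10, pp. 251–269, 1993.

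[14] P. Wu, "A counterexample to Las Vergnas' strong map conjecture on realizable oriented matroids," *Combinatorica*, vol. 41, 2021.

[15] A. Björner, M. Las Vergnas, B. Sturmfels, N. White, and G. M. Ziegler, *Oriented Matroids*, 2nd ed. Cambridge University Press, 1999.

[16] R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*. Academic Press, 1992, Theorem 3.3.4.

[17] A. Dasgupta, P. Drineas, B. Harb, R. Kumar, and M. W. Mahoney, "Sampling algorithms and coresets for $\ell_p$ regression," *SIAM Journal on Computing*, vol. 38, pp. 2060–2078, 2009.
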